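# Information Compression Equals Geometric Compression: Optimality of Gaussian Mixture Priors for Gaussian Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that for every Gaussian encoder, the mutual information between input and representation is equivalent, up to a universal constant, to the cost of clustering the latent distributions around Gaussian centroids. The means and covariances may depend on the input in any way, and the constant does not depend on the latent dimension or on any condition number. The clustering cost is the Gaussian mixture regularizer of Sefidgaran, Zaidi and Krasnowski, minimized over the mixture. It follows that their priors achieve, within a constant factor, the minimum description length (MDL) of the best symmetric prior. Such a mixture can be found in randomized polynomial time. For a frozen Gaussian encoder, we also show that geometric compression is both necessary and sufficient for all decoders to generalize.

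## 1 Introduction

Which property of a representation makes an encoder-decoder model generalize? The information bottleneck answers with *information compression*: the latent variable $U$ should carry little information about the input $X$ (Tishby et al., 1999; Alemi et al., 2017; Fischer, 2020). Another line of work answers with *geometric compression*: the latent variables should form few clusters (Goldfeld et al., 2019; Geiger, 2021).

Sefidgaran et al. (2023; 2025) bound the generalization error by the description length of the latent variables under a symmetric prior. Their second paper chooses a Gaussian mixture prior and bounds the description length by a closed-form clustering cost. Clustering thus implies a short description. The converse would tell us whether another prior could do much better, and whether an encoder can compress information without clustering. Universal approximation by Gaussian mixtures does not settle this, since the closed-form cost of a mixture can be far larger than the divergence it bounds.

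When all inputs have the same noise covariance, the converse follows from the pairwise bounds of Haussler and Opper (1997) and Kolchinsky and Tracey (2017). Variational encoders, however, learn an input-dependent covariance, and then both pairwise bounds can be off by unbounded factors (Section 3.1). Adilova et al. (2026) describe the relation between the two kinds of compression as a central open question. In their experiments with input-dependent noise, a Euclidean clustering statistic does not track mutual information.

**Contributions:** We answer the question for all nondegenerate Gaussian encoders, with each cluster measured relative to the noise of its members.

- Mutual information and the optimal clustering cost agree up to a universal factor (Theorem 1).
- A frozen encoder generalizes for all decoders if, and only if, most of its latent distributions form few clusters (Theorem 2).
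- Gaussian mixture priors are optimal up to a constant among all symmetric priors, even when evaluated by the closed-form cost (Theorem 3). A near-optimal mixture can be computed efficiently (Proposition 1).

Our proof decomposes a distribution by conditioning on a little information, an idea we take from Eldan (2020) and Austin (2020). We alternate between conditioning and enlarging the noise, in the spirit of Gowers et al. (2025). One step adapts the analysis of atomic norm denoising (Bhaskar et al., 2013). The new difficulty is that the shape of each cluster must be learned over arbitrarily many scales, with no loss in the number of scales.

**Notations.** Logarithms are natural. The letter $c$ denotes universal constants, and $a\lesssim b$ means $a\le cb$. We write $\mathrm{Id}$ for the identity matrix and $\preceq$ for the semidefinite order. The letters $g$ and $\xi$, with or without indices, denote standard Gaussian vectors independent of all variables introduced before them.

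## 2 Problem setup

**Data.** A sample $(X,Y)$ has a feature $X$ and a label $Y\in[C]$, with $C\ge2$. The training set $S$ and the ghost set $S'$ each contain $n$ independent samples.

**Encoder-decoder model.** A *Gaussian encoder* maps $x$ to
$$U\sim P_x=\mathcal N(\mu_x,\Sigma_x)\quad\text{on }\mathbb R^d,$$
where $\mu_x$ and $\Sigma_x\succ0$ are arbitrary measurable functions of $x$. We write $p_x$ for the density of $P_x$. A decoder $w_d$ is any possibly randomized map from $\mathbb R^d$ to $[C]$.

**Risks.** For a given encoder, $\mathrm{gen}(S,w_d)$ is the population 0-1 risk minus the empirical 0-1 risk. Both are averaged over the randomness of the model.

**Symmetric prior.** A distribution $\mathbf Q$ for the $2n$ latent variables of $(S,S')$ is *symmetric* if it is invariant under label-preserving permutations. It may depend on the samples and the encoder. The complexity term in the bounds of Sefidgaran et al. (2025) is $D_{KL}(\bigotimes_{i\le2n}P_{x_i}\|\mathbf Q)$, or its expectation.

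**Gaussian mixture prior.** Let $Q=\sum_m\alpha_mQ_m$ be a finite or countable Gaussian mixture. The regularizer in Section 4.1 of that paper charges an input $x$ the amount
$$D_{\rm var}(x)=-\log\sum_m\alpha_m e^{-D_{KL}(P_x\|Q_m)}=\min_\gamma\sum_m\gamma_m\Big(\log\frac{\gamma_m}{\alpha_m}+D_{KL}(P_x\|Q_m)\Big),\tag{1}$$
where $\gamma$ ranges over probability vectors. This is the cost of naming a centroid plus the divergence from it. It satisfies $D_{KL}(P_x\|Q)\le D_{\rm var}(x)$ (Hershey and Olsen, 2007).

**Definition 1 (Geometric compression).** The *clustering cost* of an encoder is $\mathrm{GC}=\inf\mathbb E[D_{\rm var}(X)]$, where the infimum is over Gaussian mixtures. The encoder is *$(R,\epsilon)$-clustered* if there are at most $e^R$ Gaussians $Q_m$ such that
$$\mathbb P\big(\min_m D_{KL}(P_X\|Q_m)\le R\big)\ge1-\epsilon.$$

## 3 Geometric compression, information and generalization

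### 3.1 Equivalence with mutual information

**Theorem 1.** *There is a universal constant $c$ such that, for every dimension, every Gaussian encoder and every distribution of $X$,*
$$I(X;U)\ \le\ \mathrm{GC}\ \le\ c\,I(X;U).$$
*If all $\Sigma_x$ are diagonal, the same holds with centroids restricted to diagonal covariances.*

The proof is in Appendix C.1 and uses the construction of Section 4.2. Conditioning on the label gives the same result for $I(X;U|Y)$, with one mixture per class. There is also a form that involves only partitions and volumes.

**Corollary 1.** *With $\kappa=\kappa(X)$ ranging over countable partitions of the inputs,*
$$I(X;U)\le\inf_\kappa\Big\{H(\kappa)+\frac12\,\mathbb E\log\frac{\det\mathrm{Cov}(U|\kappa)}{\det\Sigma_X}\Big\}\le c\,\big(I(X;U)+1\big).$$

The first term counts the clusters. The second compares the volume of a cluster's covariance ellipsoid with that of a single input. A Euclidean statistic with one cluster per class need not reflect either term, so there is no conflict with the experiments of Adilova et al. (2026).

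To compare with earlier work, let $\tilde X$ be an independent copy of $X$. The pairwise bounds cited in the introduction are
$$-\mathbb E_X\log\mathbb E_{\tilde X}\int\sqrt{p_Xp_{\tilde X}}\ \le\ I(X;U)\ \le\ -\mathbb E_X\log\mathbb E_{\tilde X}e^{-D_{KL}(P_X\|P_{\tilde X})}.$$
For a common covariance they are within a factor of four of each other. In general neither is accurate.

i. Let $X$ be uniform on the standard basis and $P_x=\mathcal N(0,\mathrm{Id}+\lambda xx^\top)$. As $d\to\infty$, the information tends to $\frac12(\lambda-\log(1+\lambda))$. The lower bound is at most $\frac12\log(1+\lambda)$.

ii. Let $X$ be uniform on the unit sphere and $P_x=\mathcal N(0,\mathrm{Id}-(1-\delta^2)xx^\top)$. The single centroid $\mathcal N(0,\mathrm{Id})$ costs at most $\log(1/\delta)$. Two inputs at angle $\theta$ have divergence $\frac12(\delta^{-1}-\delta)^2\sin^2\theta$, so the upper bound is $(d-1+o(1))\log(1/\delta)$ as $\delta\to0$.

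Thus closeness in Bhattacharyya distance is too weak, and good centroids may have to be much wider than their members.

### 3.2 Generalization of all decoders

Fix a Gaussian encoder independently of $S$, and let
$$\Delta_n=\mathbb E_S\sup_{w_d}\mathrm{gen}(S,w_d).$$
This is the best in-expectation guarantee that holds however the decoder is trained.

**Theorem 2.** *For every data distribution, every Gaussian encoder and every $n\ge2$:*

*(i) If the encoder is $(R,\epsilon)$-clustered, then*
$$\Delta_n\le\epsilon+\frac{4R+2}{\log n}+\frac{\sqrt C}{2n^{1/4}}.$$

*(ii) The encoder is $(c\log n,\ c\Delta_n+c/n)$-clustered.*

The proof is in Appendix C.2. Part (i) is a standard soft covering argument (Han and Verdú, 1993). Part (ii) is the new direction. Together they say that clustering at level $R$ corresponds to a sample size $e^{\Theta(R)}$, for fixed $C$ and fixed small error, up to constant factors in that error.

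## 4 Selection of the data-dependent prior

### 4.1 Optimality among symmetric priors

Fix $S$, $S'$ and a Gaussian encoder, which may have been trained on $S$. Let $n_y$ be the number of samples with label $y$ among the $2n$. Let $I_y$ be the value of $I(X;U)$ when $X$ is uniform on those samples. Define
$$\mathcal M=\inf_{\mathbf Q\text{ symmetric}}D_{KL}\Big(\bigotimes_{i\le2n}P_{x_i}\Big\|\mathbf Q\Big),\qquad \mathcal G=\inf\sum_{i\le2n}D_{\rm var}(x_i).$$
The second infimum is over one finite Gaussian mixture per label, and each sample is charged under the mixture of its own label.

**Theorem 3.** *We have*
$$\frac12\sum_yn_yI_y\ \le\ \mathcal M\ \le\ \sum_yn_yI_y\ \le\ \mathcal G\ \le\ c\,\mathcal M.$$
*For a diagonal encoder, diagonal components suffice.*

The proof is in Appendix C.3. Hence the optimal MDL, the empirical conditional information bottleneck and the optimal Gaussian mixture regularizer all agree up to universal factors.

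### 4.2 Construction of the mixture

The following procedure draws a hidden input $X$, reveals some information $K$ about it, and returns one centroid. Its only parameter is an integer $J\ge0$.

**Initialization.** Draw $U_0\sim P_X$, and then draw $X'$ from the posterior of $X$ given $U_0$. Put $L=(U_0,X')$. Change coordinates by $u\mapsto\Sigma_{X'}^{-1/2}(u-\mu_{X'})$, and write $P_X=\mathcal N(\mu,\Sigma)$ in these coordinates. Split
$$\Sigma=\Omega+A,$$
where $\Omega$ is obtained by capping the eigenvalues of $\Sigma$ at $2$. Set $K_0=(L,\mu+\xi)$ and $\Lambda_0=\mathrm{Id}$.

**Update.** For $j=0,\dots,J$, let $t_j=2^{j-J}$ and
$$O_j=(t_j\Lambda_j)^{1/2}A^{1/2}g_j+\xi_j,\qquad K_{j+1}=(K_j,O_j),\qquad\Lambda_{j+1}^{-1}=\Lambda_j^{-1}+t_j\,\mathbb E[A|K_{j+1}].\tag{2}$$

**Output.** With $K=K_{J+1}$, return
$$Q_K=\mathcal N\big(\mathbb E[\mu|K_0],\ \mathrm{Id}+\mathbb E[A|K]\big),$$
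mapped back to the original coordinates.

**Proposition 1.** *Suppose $\mu_x$, $\Sigma_x$ and $\Sigma_x^{-1}$ are bounded, and let $\tau=\sup_{x,x'}\mathrm{tr}(\Sigma_{x'}^{-1}\Sigma_x)$.*

*(a) The output satisfies $I(X;K)+\mathbb E\,D_{KL}(P_X\|Q_K)\lesssim I(X;U)+2^{-J}\tau$.*

*(b) Let $X$ be uniform on $n$ points, and take the equal-weight mixture of $\lceil8n\log(4n)\rceil$ independent outputs. With probability at least $1/2$, it satisfies $\mathbb E_X[D_{\rm var}(X)]\lesssim I(X;U)+2^{-J}\tau$.*

The proof is in Appendix C.4. On $n$ points, each conditional expectation above is a weighted average whose weights are a softmax of Gaussian log-likelihoods. The construction therefore uses $\mathrm{poly}(n,d,J)$ real operations, eigendecompositions and random draws. The value $J=\lceil\log_2(\tau/\delta)\rceil$ gives additive error $O(\delta)$.

# Appendices

Appendix A explains the construction informally, Appendix B lists limitations and open questions, and Appendix C contains the proofs.

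## A Intuition behind the construction

Picture each $P_x$ as an ellipsoid. Small information means that the ellipsoids overlap heavily. Theorem 1 says that they must then fit into a few ellipsoids that are not much larger. Wang and Zahl (2025) prove a statement of this kind for tubes in $\mathbb R^3$, with an essentially sharp exponent. We need arbitrary shapes and dimensions, and accept a constant factor in the exponent.

Suppose first that the ellipsoids are flat subspaces sweeping out a smooth manifold. All subspaces through a point lie in the tangent space there, so one sample identifies a good centroid.

A general mixture has no tangent space. Lemma 4 obtains a rough substitute from the Jacobian of a convex denoiser, and the recursion (2) refines it one scale at a time. Each refinement uses a new sample, so the total cost could grow with the number of scales. Lemma 5 prevents this. A small multiple of a new sample is the difference of two ordinary samples, so all refinements can be charged to the information in a single sample.

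## B Future directions

1. Our constants are large, so the results give no useful numerical certificates. The best constant in Theorem 1 is open.
2. The proof uses Gaussianity throughout. We do not know whether Theorem 1 holds for log-concave encoders with log-concave centroids.
3. Theorem 2 concerns a frozen encoder. Theorem 3 allows a learned encoder but includes the ghost samples. Neither justifies dropping those samples from the regularizer.

## C Proofs

### C.1 Proof of Theorem 1 and Corollary 1

For every mixture $Q$ we have $I(X;U)\le\mathbb E\,D_{KL}(P_X\|Q)\le\mathbb E\,D_{\rm var}(X)$. This is the first inequality.

Next, any random variable $K$ and Gaussians $Q_K$ satisfy
$$\mathrm{GC}\le I(X;K)+\mathbb E\,D_{KL}(P_X\|Q_K).\tag{3}$$
To see this, assume the right side is finite. For almost every $k$, the map $Q\mapsto\mathbb E[D_{KL}(P_X\|Q)|K=k]$ is then finite and continuous in the parameters of the Gaussian $Q$. List the Gaussians with rational parameters, and let $m(k)$ index the first one that exceeds the value at $Q_k$ by at most $\delta$. Use (1) with $\alpha$ the law of $m(K)$ and $\gamma$ its conditional law given $X$. Since $I(X;m(K))\le I(X;K)$, letting $\delta\to0$ gives (3).

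For bounded parameters, the theorem follows from (3) and Proposition 1(a) as $J\to\infty$. If all $\Sigma_x$ are diagonal, then so are the coordinate change, $A$ and the covariance of $Q_K$. The rational approximation can also be taken diagonal.

For general parameters, partition the inputs by the size of $|\mu_x|+\|\Sigma_x\|+\|\Sigma_x^{-1}\|$. If the thresholds grow fast enough, the cell index $\kappa_0$ has entropy at most $\delta$. Apply the bounded case in each cell, and combine the mixtures with the cell probabilities as weights. This gives
$$\mathrm{GC}\le H(\kappa_0)+cI(X;U|\kappa_0)\le\delta+cI(X;U),$$
and $\delta$ is arbitrary.

The first inequality of the corollary follows from $I(X;U)\le H(\kappa)+I(X;U|\kappa)$ and the maximum entropy property of Gaussians. For the second, take a nearly optimal mixture and draw $m$ from the minimizer in (1). Then
$$I(X;m)+\mathbb E\,D_{KL}(P_X\|Q_m)\le\mathrm{GC}+1.$$
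The strong functional representation lemma (Li and El Gamal, 2018) gives $\omega$ independent of $X$ such that $m$ is a function of $(X,\omega)$ and, in bits, $H(m|\omega)\le I(X;m)+\log_2(I(X;m)+1)+4$. Some value of $\omega$ therefore yields a partition with
$$H(\kappa)+\mathbb E\,D_{KL}(P_X\|Q_\kappa)\lesssim\mathrm{GC}+1.$$
The best Gaussian for a cell matches the first two moments of $U$ in that cell. Its average divergence is the log-determinant term in the corollary. ∎

### C.2 Proof of Theorem 2

**Part (i).** Let $q$ be the average density of the centroids. For a $1-\epsilon$ fraction of inputs, $D_{KL}(P_x\|q)\le2R$. The negative part of $\log(p_x/q)$ has mean at most $1$ under $P_x$, so Markov's inequality gives
$$\mathbb P\big(p_X(U)>\sqrt n\,q(U)\big)\le\epsilon+\frac{4R+2}{\log n}.\tag{4}$$
The generalization error of every decoder is at most the total variation distance between $\frac1n\sum_iP_{X_i}\otimes\delta_{Y_i}$ and its mean. Split each $p_x$ according to whether $p_x>\sqrt n\,q$. The large parts contribute at most (4) in expectation. For the small parts, let $\nu_y=\mathbb E[p_X\mathbf 1_{Y=y}]$. Bounding the variance pointwise shows that they contribute at most
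$$\frac12\sum_y\int\sqrt{n^{-1/2}\,q\,\nu_y}\le\frac{\sqrt C}{2n^{1/4}}.$$

**Part (ii).** We use the following lemma, proved in Appendix C.6.

**Lemma 1.** *For every probability density $\nu$ there is a probability density $\nu^*$ with the following property. If $R\ge0$ and a Gaussian $P$ with density $p$ satisfies $P(p>e^R\nu)\le10^{-6}$, then $D_{KL}(P\|\nu^*)\lesssim R+1$.*

Let $\nu=\mathbb E\,p_X$, $B_x=\{p_x>n^2\nu\}$ and $b=\mathbb E\,P_X(B_X)$. Note that $\nu(B_x)\le n^{-2}$. Consider the decoder that outputs $Y_i$ for the first $i$ with $u\in B_{X_i}$, and a uniformly random label if there is no such $i$.

Its population accuracy is at most $1/C+1/n$. The latent variable of training sample $i$ falls in $\bigcup_{l\ne i}B_{X_l}$ with probability at most $1/n$. Its expected training accuracy is therefore at least $1/C+(1-1/C)b-1/n$. It follows that $b\le2\Delta_n+4/n$.

The set $\mathcal X_0=\{x:P_x(B_x)\le10^{-6}\}$ has probability at least $1-10^6b$. Condition $X$ on any subset of $\mathcal X_0$ of positive probability. By Lemma 1, the mutual information is then $O(\log n)$. Theorem 1 gives a mixture with $\mathbb E\,D_{\rm var}(X)\le R':=c\log n$.

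By Jensen's inequality, some component $Q$ has $\mathbb E\,e^{-D_{KL}(P_X\|Q)}\ge e^{-R'}$. Thus $D_{KL}(P_x\|Q)\le R'+1$ on at least an $e^{-R'}/2$ fraction of the subset. Apply this repeatedly to the part of $\mathcal X_0$ not yet covered. After at most $\lceil2e^{R'}\log n\rceil$ steps, that part has probability at most $1/n$. ∎

### C.3 Proof of Theorem 3

Let $\bar p_y$ be the average latent density in class $y$. The prior $\prod_i\bar p_{y_i}$ is symmetric, so $\mathcal M\le\sum_yn_yI_y$.

For the lower bound, let $\pi$ be a uniformly random label-preserving permutation. Given $\pi$, draw $U_i\sim P_{x_{\pi(i)}}$ independently. For symmetric $\mathbf Q$,
$$D_{KL}\Big(\bigotimes_iP_{x_i}\Big\|\mathbf Q\Big)=\mathbb E_\pi D_{KL}\Big(\bigotimes_iP_{x_{\pi(i)}}\Big\|\mathbf Q\Big)\ge I(\pi;\mathbf U).$$
The permanent inequality of Carlen et al. (2006) states that, for a uniform permutation $\sigma$ of $[N]$ and nonnegative functions $f_i$,
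$$\mathbb E\prod_if_i(\sigma(i))\le\prod_i\Big(\frac1N\sum_lf_i(l)^2\Big)^{1/2}.$$
Fix $\mathbf U$ and apply this in each class to $f_i(l)=(p_{x_l}(U_i)/\bar p_{y_i}(U_i))^{1/2}$. The right side equals $1$. The Donsker–Varadhan inequality for the posterior of $\pi$ then gives
$$I(\pi;\mathbf U)\ge\mathbb E\sum_i\log f_i(\pi(i))=\frac12\sum_yn_yI_y.$$
The inequalities for $\mathcal G$ follow from Theorem 1 in each class. On finitely many inputs, a countable mixture can be truncated at arbitrarily small cost. ∎

### C.4 Proof of Proposition 1

The I-MMSE identity (Guo et al., 2005) states that, for square-integrable $Z$,
$$\frac{d}{ds}I(Z;\sqrt sZ+\xi)=\frac12\,\mathbb E\big|Z-\mathbb E[Z|\sqrt sZ+\xi]\big|^2.$$
The right side is nonincreasing in $s$, so
$$\tfrac12\mathbb E\big|Z-\mathbb E[Z|Z+\xi]\big|^2\le I(Z;Z+\xi)\le\tfrac12\mathbb E|Z|^2.\tag{5}$$
We also use $\beta(P,P')=-2\log\int\sqrt{pp'}$. For Gaussians,
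$$\beta\big(\mathcal N(m,\Sigma),\mathcal N(m',\Sigma')\big)=\tfrac12(m-m')^\top(\Sigma+\Sigma')^{-1}(m-m')+\log\frac{\det\frac{\Sigma+\Sigma'}2}{\sqrt{\det\Sigma\det\Sigma'}},\tag{6}$$
and both terms are nonnegative. Write $V=A^{1/2}g$. We need two lemmas, proved in Appendices C.6 and C.5 respectively.

**Lemma 2.** *Let $U\sim P_Z$ given $Z$, and let $Z'$ be a conditionally independent copy of $Z$ given $U$. Then $I(Z;Z')\le I(Z;U)$ and $\mathbb E\,\beta(P_Z,P_{Z'})\le2I(Z;U)$.*

**Lemma 3.** *Let $r=I(V;V+\xi|K_0)$. The recursion (2) satisfies*
$$I(X;K|K_0)+\mathbb E\log\det\big(\mathrm{Id}+\mathbb E[A|K]\big)\lesssim r+2^{-J}\,\mathbb E\,\mathrm{tr}A.$$

**Part (a).** Put $\iota=I(X;U)$, so that $I(X;L)=\iota$.

*Step 1: the capped covariance.* Let $\lambda_i$ be the eigenvalues of $\Sigma$. Lemma 2 and (6) give
$$\mathbb E\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\le2\iota.$$
For $\omega=\min(\lambda,2)$, both $\log(\lambda/\omega)$ and $\omega-1-\log\omega$ are at most $c\log\frac{1+\lambda}{2\sqrt\lambda}$. Indeed, the ratios are continuous for $\lambda\neq1$ and stay bounded as $\lambda\to0,1,\infty$. Hence
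$$\mathbb E\log\frac{\det\Sigma}{\det\Omega}\lesssim\iota,\qquad\mathbb E\big[\mathrm{tr}(\Omega-\mathrm{Id})-\log\det\Omega\big]\lesssim\iota.\tag{7}$$

*Step 2: passing to standard noise.* Let $Z^\pm=\mu\pm V$. Then $U=Z^++\Omega^{1/2}g'$ is a new latent variable for $X$, written in the new coordinates. By (7),
$$I(X,Z^+;U|L)=I(X;U|L)+\tfrac12\mathbb E\log\frac{\det\Sigma}{\det\Omega}\lesssim\iota.$$
Apply Lemma 2, conditionally on $L$, to the channel from $(X,Z^+)$ to $U$. Let $Z'$ be the resulting copy of $Z^+$. Since $\Omega\preceq2\,\mathrm{Id}$, the first term of (6) is at least $|Z^+-Z'|^2/8$. Thus $I(Z^+;Z'|L)\lesssim\iota$ and $\mathbb E|Z^+-Z'|^2\lesssim\iota$. Conditioning on $Z'$ and using (5),
$$I(Z^+;Z^++\xi|L)\le I(Z^+;Z'|L)+\tfrac12\mathbb E|Z^+-Z'|^2\lesssim\iota.$$
The same holds for $Z^-$, which has the same conditional law. Observing both with independent noises gives at most the sum of the two informations. The half-sum and half-difference of these observations are $\mu$ and $V$, each with noise covariance $\mathrm{Id}/2$. By data processing,
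$$I(\mu;\mu+\xi|L)\lesssim\iota,\qquad I(V;V+\xi|L)\lesssim\iota.$$
It follows that $I(X;K_0)\lesssim\iota$ and $r\le I(V;V+\xi|L)\lesssim\iota$. By (5), the estimate $\hat\mu=\mathbb E[\mu|K_0]$ satisfies $\mathbb E|\mu-\hat\mu|^2\lesssim\iota$.

*Step 3: the divergence.* Let $\Gamma=\mathrm{Id}+\mathbb E[A|K]$. Since $\Gamma\succeq\mathrm{Id}$ and $\Sigma\succeq\Omega$,
$$2D_{KL}(P_X\|Q_K)\le|\mu-\hat\mu|^2+\mathrm{tr}(\Gamma^{-1}\Sigma)-d+\log\det\Gamma-\log\det\Omega.$$
Write $\Sigma=(\mathrm{Id}+A)+(\Omega-\mathrm{Id})$. The first part satisfies $\mathbb E\,\mathrm{tr}(\Gamma^{-1}(\mathrm{Id}+A))=d$. For the second,
$$\mathrm{tr}\big(\Gamma^{-1}(\Omega-\mathrm{Id})\big)=\mathrm{tr}(\Omega-\mathrm{Id})+\mathrm{tr}\big((\mathrm{Id}-\Gamma^{-1})(\mathrm{Id}-\Omega)\big).$$
The last trace is at most $\mathrm{tr}(\mathrm{Id}-\Gamma^{-1})\le\log\det\Gamma$. Together with (7), this gives
$$\mathbb E\,D_{KL}(P_X\|Q_K)\le c\iota+\mathbb E\log\det\Gamma.$$
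Lemma 3 and $\mathrm{tr}A\le\tau$ complete the proof of (a).

**Part (b).** Let $M$ be the number of runs, $Q_m$ the output of run $m$, and $w_m$ the posterior of $X$ at the end of that run. Put $\hat p_i=\frac1M\sum_mw_m(i)$.

The variables $w_m(i)\in[0,1]$ are independent across $m$ and have mean $1/n$. By the Chernoff bound, all $\hat p_i\ge1/(2n)$ except with probability $ne^{-M/(8n)}\le1/4$. On this event, use $D_{\rm var}\ge0$ and (1) with $\gamma_m=w_m(i)/(M\hat p_i)$ to get
$$\frac1n\sum_iD_{\rm var}(x_i)\le2\sum_i\hat p_iD_{\rm var}(x_i)\le\frac2M\sum_{m,i}w_m(i)\Big(\log\big(nw_m(i)\big)+D_{KL}(P_{x_i}\|Q_m)\Big).$$
Here we dropped the term $-2\sum_i\hat p_i\log(n\hat p_i)\le0$. The right side is always nonnegative, and its mean is twice the left side of (a). By Markov's inequality, it is at most four times its mean with probability at least $3/4$. ∎

### C.5 Proof of Lemma 3

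Let $G$ be any side information, and let $\Lambda$ be a $G$-measurable matrix with $0\prec\Lambda\preceq\mathrm{Id}$. With $V=A^{1/2}g$, and with $g,\xi$ independent of $(A,G)$, define
$$F(\Lambda|G)=I(V;\Lambda^{1/2}V+\xi\,|\,G).$$
This is nondecreasing in $\Lambda$, and (5) gives $F(\Lambda|G)\le\frac12\mathbb E\,\mathrm{tr}(\Lambda A)$. If $G'$ contains $G$, the chain rule gives
$$F(\Lambda|G)-F(\Lambda|G')=I(G';\Lambda^{1/2}V+\xi\,|\,G).\tag{8}$$
This difference is nonnegative and, by data processing, nondecreasing in $\Lambda$.

Introduce one more observation,
$$T=V_*+\xi_*,\qquad V_*=A^{1/2}g_*.$$
The procedure never uses it. The next two lemmas are proved in Appendix C.6.

**Lemma 4.** *Let $B$ be a bounded random positive semidefinite matrix. Let $V\sim\mathcal N(0,B)$ given $B$, and put $O=V+\xi$ and $\bar B=\mathbb E[B|O]$. Then*
$$\mathbb E\,\mathrm{tr}\big(\bar B(\mathrm{Id}+\bar B)^{-1}\big)\le\tfrac14\mathbb E\,\mathrm{tr}B+64\,I(V;O).$$

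**Lemma 5.** *Suppose $(g_*,\xi_*)$ is independent of $(A,G)$. For $G$-measurable $0\prec\Lambda'\preceq\Lambda\preceq\mathrm{Id}$ and every $s\in(0,1]$,*
$$F(s\Lambda|G,T)-F(s\Lambda'|G,T)\le2\big[F(\Lambda/2|G)-F(\Lambda'/2|G)\big].$$

Define
$$D_j=F(t_j\Lambda_j|K_j),\qquad N_j=t_j\,\mathbb E\,\mathrm{tr}(\Lambda_jA),\qquad D=\sum_{j=0}^JD_j,\qquad N=\sum_{j=0}^JN_j.$$
All of these are finite because $A$ is bounded.

*Step 1: it suffices to bound $D$ and $N$.* The chain rule and data processing give $I(X;K|K_0)\le D$. Put
$$\bar B_j=t_j\Lambda_j^{1/2}\,\mathbb E[A|K_{j+1}]\,\Lambda_j^{1/2},\qquad\text{so that}\qquad\Lambda_{j+1}=\Lambda_j^{1/2}(\mathrm{Id}+\bar B_j)^{-1}\Lambda_j^{1/2}.$$
Since $t_J=1$, we have $\Lambda_{J+1}^{-1}\succeq\mathrm{Id}+\mathbb E[A|K]$. Consequently
$$\mathbb E\log\det\big(\mathrm{Id}+\mathbb E[A|K]\big)\le\sum_j\mathbb E\log\det(\mathrm{Id}+\bar B_j)\le\sum_j\mathbb E\,\mathrm{tr}\bar B_j=N.$$

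*Step 2: bounding $N$ by $D$.* Apply Lemma 4, conditionally on $K_j$, to $B=t_j\Lambda_j^{1/2}A\Lambda_j^{1/2}$. For $j<J$,
$$N_{j+1}=2\,\mathbb E\,\mathrm{tr}\big(\bar B_j(\mathrm{Id}+\bar B_j)^{-1}\big)\le\tfrac12N_j+128D_j.$$
Summing gives
$$N\le2N_0+256D.\tag{9}$$

*Step 3: bounding $D$ by $r$ and a small multiple of $N$.* Put
$$b_j(s)=F(s\Lambda_j|K_j,T),\qquad\Phi_j=b_j(1)+2F(\Lambda_j/2|K_j).$$
The information $K_j$ increases and the matrices $\Lambda_j$ decrease. Hence $\Phi_j$ is nonincreasing and lies in $[0,3r]$. Also $b_j(s)\le r$ for $s\le1$.

By (8), $D_j-b_j(t_j)=I(T;O_j|K_j)$. These terms sum to $I(T;K|K_0)$, which is at most $I(T;V_*|K_0)=r$. Thus
$$D\le r+\sum_jb_j(t_j).\tag{10}$$
For $s\le1$, split the decrease of $b_j(s)$ as
$$\begin{aligned}b_j(s)-b_{j+1}(s)={}&\big[F(s\Lambda_j|K_j,T)-F(s\Lambda_j|K_{j+1},T)\big]\\&+\big[F(s\Lambda_j|K_{j+1},T)-F(s\Lambda_{j+1}|K_{j+1},T)\big].\end{aligned}$$
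By (8), the first bracket is at most its value at $s=1$, which is at most $b_j(1)-b_{j+1}(1)$. By Lemma 5 with $G=K_{j+1}$, followed by (8), the second is at most
$$2\big[F(\Lambda_j/2|K_j)-F(\Lambda_{j+1}/2|K_{j+1})\big].$$
Therefore $b_j(s)-b_{j+1}(s)\le\Phi_j-\Phi_{j+1}$ for every $s\le1$.

Apply this over eight consecutive steps with the same value $s=t_j$. For $j+8\le J$,
$$b_j(t_j)\le\Phi_j-\Phi_{j+8}+b_{j+8}(t_j)\le\Phi_j-\Phi_{j+8}+2^{-9}N_{j+8}.$$
The differences of $\Phi$ sum to at most $24r$. The remaining indices, at most eight, contribute at most $r$ each. Hence (10) gives
$$D\le33r+2^{-9}N.$$
Combining this with (9) yields $D\le66r+N_0/128$, and then $N\lesssim r+N_0$. Since $N_0=2^{-J}\mathbb E\,\mathrm{tr}A$, the lemma follows. ∎

### C.6 Proofs of Lemmas 1, 2, 4 and 5

**Proof of Lemma 1.** Let $(a_1,a_2,a_3)=(\frac23,\frac23,-\frac13)$, so that $\sum a_i=\sum a_i^2=1$. Let $\mathcal T\nu$ be the density of $\sum a_iZ_i$ for independent $Z_i\sim\nu$.

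Suppose $B=\{p>e^R\nu\}$ has $P(B)\le\epsilon\le10^{-6}$. For independent $U_i\sim P$, the vector $U=\sum a_iU_i$ also has law $P$. Since $\nu\ge e^{-R}p$ outside $B$, for almost every $u$,
$$\mathcal T\nu(u)\ge e^{-3R}p(u)\Big(1-\sum_i\mathbb P(U_i\in B|U=u)\Big).$$
Gaussian hypercontractivity (Nelson, 1973) gives $\|\mathbb E[f(U_i)|U]\|_3\le\|f(U_i)\|_2$ whenever the correlation $a_i$ satisfies $a_i^2\le\frac12$. The sum above therefore has $L^3(P)$ norm at most $3\sqrt\epsilon$. It exceeds $\frac12$ with probability at most $216\epsilon^{3/2}\le\epsilon/4$. Thus
$$P(p>2e^{3R}\mathcal T\nu)\le\epsilon/4.$$
Iterating, $\log(p/\mathcal T^j\nu)\le3^j(R+1)$ except with probability $4^{-j}$.

Put $\nu^*=\sum_{j\ge0}2^{-j-1}\mathcal T^j\nu$. Then $\log(p/\nu^*)\le2\cdot3^j(R+1)$ except with probability $4^{-j}$. Since $\sum_j(3/4)^j$ converges, the lemma follows. ∎

**Proof of Lemma 2.** The first claim is data processing. For the second, Jensen's inequality gives $\beta(P,P')\le D_{KL}(\rho\|P)+D_{KL}(\rho\|P')$ for every distribution $\rho$. Take $\rho=P_{U|Z,Z'}$ and average to get
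$$\mathbb E\,\beta(P_Z,P_{Z'})\le I(U;Z'|Z)+I(U;Z|Z').$$
Each term is at most $I(Z;U)$, because $Z$ and $Z'$ are conditionally independent given $U$. ∎

**Proof of Lemma 4.** Put $N=\mathbb E|V|^2=\mathbb E\,\mathrm{tr}B$, $D=I(V;O)$, $\hat V=\mathbb E[V|O]$ and $\eta=1/16$. Define
$$\psi(z)=\frac1\eta\log\mathbb E\,e^{\eta\langle z,V\rangle-\eta^2|V|^2/2},\qquad\phi(v)=\sup_z\big\{\langle z,v\rangle-\psi(z)\big\}.$$
The function $\psi$ is finite and convex, and Jensen's inequality gives $\mathbb E\,\psi(\xi)\le0$. The function $\phi$ is proper, convex and lower semicontinuous. It is nonnegative because $\psi(0)\le0$.

The Donsker–Varadhan inequality gives, for every $z$,
$$\psi(z)\ge\langle z,\hat V\rangle-\frac\eta2\mathbb E\big[|V|^2\,\big|\,O\big]-\frac1\eta D_{KL}(P_{V|O}\|P_V).$$
Hence
$$\mathbb E\,\phi(\hat V)\le N/32+16D.\tag{11}$$

Consider the denoiser
$$h(o)=\arg\min_v\big\{\tfrac12|o-v|^2+2\phi(v)\big\}.$$
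A proximal map is 1-Lipschitz and is the gradient of a convex function (Moreau, 1965). Its Jacobian is therefore symmetric, with $0\preceq\nabla h\preceq\mathrm{Id}$, almost everywhere. Below, $h$ and $\nabla h$ are evaluated at $O$.

Given $B$, we have $O\sim\mathcal N(0,\mathrm{Id}+B)$ and $\mathbb E[V|O,B]=B(\mathrm{Id}+B)^{-1}O$. Gaussian integration by parts gives
$$a:=\mathbb E\langle\xi,h\rangle=\mathbb E\,\mathrm{tr}\nabla h\ge0,\qquad\mathbb E\langle V,h\rangle=\mathbb E\,\mathrm{tr}(B\nabla h)=\mathbb E\,\mathrm{tr}(\bar B\nabla h).$$
Let $e=\mathbb E|V-h|^2$. The matrix $\bar B(\mathrm{Id}+\bar B)^{-1}$ is dominated by both $\mathrm{Id}$ and $\bar B$. Splitting its trace with $\mathrm{Id}=\nabla h+(\mathrm{Id}-\nabla h)$ gives
$$\mathbb E\,\mathrm{tr}\big(\bar B(\mathrm{Id}+\bar B)^{-1}\big)\le a+\mathbb E\langle V,V-h\rangle\le a+N/8+2e.\tag{12}$$

It remains to bound $a$ and $e$. The optimality condition $O-h\in2\partial\phi(h)$ gives
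$$2\phi(\hat V)\ge2\phi(h)+\langle O-h,\hat V-h\rangle.$$
Orthogonality of conditional expectation gives $\mathbb E\langle\xi,\hat V\rangle=\mathbb E\langle O-V,\hat V-V\rangle=\mathbb E|V-\hat V|^2$. Therefore
$$\mathbb E\langle O-h,\hat V-h\rangle=\mathbb E|\hat V-h|^2+\mathbb E|V-\hat V|^2-a=e-a.$$
Also $\langle\xi,h\rangle\le\phi(h)+\psi(\xi)$, so $\mathbb E\,\phi(h)\ge a$. Together these give $a+e\le2\,\mathbb E\,\phi(\hat V)$.

By (11), $a+2e\le N/8+64D$. Substituting in (12) proves the lemma. ∎

**Proof of Lemma 5.** Work conditionally on $G$. Define the error matrices
$$\mathcal E(\Lambda)=\mathbb E\,\mathrm{Cov}(V\,|\,\Lambda^{1/2}V+\xi),\qquad\mathcal E_T(\Lambda)=\mathbb E\,\mathrm{Cov}(V\,|\,\Lambda^{1/2}V+\xi,\ T).$$
We first show that
$$s\,\mathcal E_T(s\Lambda)\preceq\mathcal E(\Lambda/2).\tag{13}$$
The observation at precision $s\Lambda$ is equivalent to $O=\sqrt sV+\Lambda^{-1/2}\xi$. Given $A$, each of the vectors
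$$V^\pm=\sqrt{1-s}\,V_*\pm\sqrt s\,V$$
has law $\mathcal N(0,A)$. Draw an independent $\zeta\sim\mathcal N(0,\Lambda^{-1}-(1-s)\mathrm{Id})$, which is possible since $\Lambda\preceq\mathrm{Id}$. Then
$$O^\pm=\sqrt{1-s}\,T\pm O+\zeta$$
equals $V^\pm$ plus independent Gaussian noise of covariance $2\Lambda^{-1}$.

Estimate $V^\pm$ by its posterior mean given $O^\pm$. Each error $e^\pm$ has second moment matrix $\mathcal E(\Lambda/2)$. Half the difference of the two estimates is an estimate of $\sqrt sV$ from $(O,T,\zeta)$, with error $(e^+-e^-)/2$. Moreover,
$$\tfrac14(e^+-e^-)(e^+-e^-)^\top\preceq\tfrac12\big(e^+e^{+\top}+e^-e^{-\top}\big).$$
The posterior mean minimizes the error matrix, and $\zeta$ is independent of $(V,O,T)$. This proves (13).

Now put $\Lambda_u=\Lambda'+u(\Lambda-\Lambda')$. An observation at precision $\Lambda_u$ is equivalent to two observations, with independent noises, at precisions $\Lambda'$ and $u(\Lambda-\Lambda')$. The conditional I-MMSE identity and (13) therefore give
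$$\begin{aligned}F(s\Lambda|T)-F(s\Lambda'|T)&=\frac12\int_0^1\mathrm{tr}\big((\Lambda-\Lambda')\,s\,\mathcal E_T(s\Lambda_u)\big)\,du\\&\le\frac12\int_0^1\mathrm{tr}\big((\Lambda-\Lambda')\,\mathcal E(\Lambda_u/2)\big)\,du\\&=2\big[F(\Lambda/2)-F(\Lambda'/2)\big].\end{aligned}$$
Averaging over $G$ completes the proof. ∎
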